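# LPA: A Law-Preserving Attack Marks the Limit of Statistical Adversarial Detection on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

*Statistical adversarial detection* (SAD) compares a window of inputs with clean reference data. Its consistency guarantees assume that the attack moves the statistic being tested. We show that, on Gaussian data, no choice of statistic can remove this assumption.

We construct the *Law-Preserving Attack* (LPA), whose outputs are i.i.d. with exactly the clean distribution, although it knows neither the mean nor the covariance. Suppose that the covariance is at most the identity in $\mathbb R^d$ and that no predicted class has mass above $1/2$. With $\ell_2$ budget $\epsilon$, LPA changes the prediction of any such classifier with probability at least $2\Phi(\epsilon)-1$, up to any fixed error. It uses $O(1+d/(1+\epsilon)^2)$ unmonitored label queries per input, and one pool of as many clean examples for an unbounded stream.

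In the worst case over classifiers, this rate is optimal even when there is no detector. For $1\le\epsilon\le d^{1/2-\Omega(1)}$, the query count has optimal order on polynomially long windows, and the pool size has optimal order among online undetectable attacks.

## 1 Introduction

Detecting a single *adversarial example* (AE) is nearly as hard as classifying it robustly [1]. SAD [2, 3] tries to avoid this barrier by pooling evidence: it tests whether a whole window has the distribution of *clean examples* (CEs).

Zhou et al. [4] strengthen SAD with the *variance discrepancy* (VD), the *perturbation-based covariance discrepancy* (PCD), and their aggregate USAD. They prove that the power of USAD tends to one whenever VD or PCD is nonzero, for bounded kernels and well-conditioned aggregation weights. Their discussion suggests more: that long windows expose any non-negligible fraction of AEs, including adaptive ones.

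This raises the question of how far such guarantees can be extended. Adaptive attacks that minimize a chosen discrepancy [4–6] do not answer it, because the defender can add another statistic. An attack that imitates a fitted model of the data does not answer it either, because a long enough window can reveal the fitting error.

Existing theory covers separate parts of the question. Fawzi et al. [7] show that nearby AEs exist for Gaussian data, without an algorithm or control of their law. Smirnov [8] perturbs a known Gaussian without changing its law, but has no classifier to fool. Beigi et al. [9] transport a known Gaussian into a black-box set in polynomial time, at a distance of the optimal order.

We answer the question for Gaussian data. Our contributions are:

1. We construct a label-only attack that preserves an **unknown** Gaussian exactly, for an unbounded stream, from a finite pool of CEs (Theorem 1).
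2. We determine the rate of undetectable prediction changes against the best classifier and detector, for every budget and every bound $p\ge1/2$ on the class masses. Counting predicted labels already enforces this rate (Theorems 2 and 3).
3. For fixed accuracy, the attack has linear cost in the dimension with no logarithmic factor. We prove matching lower bounds on queries and pool size, under the restrictions stated in the abstract (Theorems 4 and 5).

## 2 Attacks on Statistical Adversarial Detection

### 2.1 Evading Detection from a Statistical Perspective

**Notation.** We write $\gamma_k=\mathcal N(0,I_k)$, and $\Phi,\varphi$ for the standard normal distribution function and density. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letter $C$ denotes absolute constants. "Fresh" variables are independent of everything drawn before. We fix an accuracy $\delta\in(0,1/2]$.

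**Threat Model.** Let $\mathbb P$ be the clean law on $\mathbb R^d$, and let $f:\mathbb R^d\to\mathcal C$ be a Borel classifier with finitely many classes.

- The defender holds a reference set $X\sim\mathbb P^n$ and tests a window $Y=(y_1,\dots,y_m)$.
- The attacker holds a private pool of $N$ CEs and receives sources $x_1,x_2,\dots$. These are all i.i.d. from $\mathbb P$ and independent of $X$.
- The attacker replaces each $x_t$ by some $y_t$ with $\|y_t-x_t\|\le\epsilon$. It may query labels $f(\cdot)$ while doing so. As in [4], the defender tests only the submitted window.

We call $f(y_t)\ne f(x_t)$ a *flip*.

**The Limiting Rate.** For $p\in[1/2,1]$, call $f$ *$p$-balanced* if every predicted class has $\mathbb P$-mass at most $p$. Define
$$S(p,\epsilon)=2\left[\Phi\big(\Phi^{-1}(p)+\epsilon\big)-p\right],\qquad S(1,\epsilon)=0 .$$
Thus $S(1/2,\epsilon)=2\Phi(\epsilon)-1$, which exceeds $0.997$ at $\epsilon=3$. For comparison, a point drawn from $\gamma_d$ has norm about $\sqrt d$.

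### 2.2 Evading Every Statistic by Exchanging Samples

**Why Exchanges Are Invisible.** Suppose the attacker writes down partial information $T$ about a point $Z$. It draws further candidates from the law of $Z$ given $T$ and hides $Z$ among them at a random position. It then pairs up candidates and outputs the partner of $Z$. Provided the pairing ignores which candidate is $Z$, the output has exactly the law of $Z$. Estimation errors can lower the flip rate, but they cannot expose the attack.

**What the Record Must Achieve.** The record $T$ must reveal enough for the candidates to be close to each other. It must also reveal little about the label, so that candidates of different classes remain available. We meet both requirements by confining the candidates to a thin neighborhood of a line, called a *needle*, while nearly preserving the mass of one class.

## 3 Mass-Preserving Localization

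A *localizer* receives $Z\sim\gamma_k$, $k\ge2$, and an oracle for a Borel function $F:\mathbb R^k\to[0,1]$. A call at $z$ returns a fresh $[0,1]$-valued variable with mean $F(z)$.

The localizer builds a record $T$ from which the conditional law of $Z$ can be sampled. Calls are chosen using only the current record and fresh randomness. Recording them and their answers therefore does not change that conditional law. We measure
$$\text{drift}=\operatorname{Var}\big(E[F(Z)\mid T]\big),\qquad \text{spread}=E\|Z-E[Z\mid T]\|^2 .$$

### 3.1 Contraction

**Revealing All but One Direction.** The procedure $\mathsf{Contract}(a,\theta)$ takes $a\in(0,1]$ and $\theta\in(0,1/e]$. Put $\Lambda=\log(1/\theta)$, $h=a/(10\Lambda)$ and $J=\lceil4\Lambda/h\rceil$. It maintains $Z=b_j+A_jU_j$, starting from $(b_0,A_0,U_0)=(0,I,Z)$. For $j=0,\dots,J-1$:

1. Call the oracle at $b_j+A_jG_i$ for $\lceil k/h\rceil$ fresh vectors $G_i\sim\gamma_k$. Let $\hat c$ be the average of $G_i$ times the $i$-th answer. Choose a unit vector $w$ with $\hat c\in\mathbb Rw$, and set $\Pi=I-ww^\top$.
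2. Draw a fresh $G\sim\gamma_k$ and record $W=\Pi(\sqrt h\,U_j+\sqrt{1-h}\,G)$.
3. With $M_j=ww^\top+\sqrt{1-h}\,\Pi$, set
$$U_{j+1}=M_jU_j-\sqrt h\,\Pi G,\qquad b_{j+1}=b_j+\sqrt h\,A_jW,\qquad A_{j+1}=A_jM_j .$$

**Output.** Let $w_*$ be a top right singular vector of $A_J$. Set $b=b_J$, $\xi=\langle w_*,U_J\rangle$, $v=A_Jw_*$ and $A=A_J(I-w_*w_*^\top)$. Obtain $U$ from $U_J$ by replacing its $w_*$-coordinate with a fresh standard normal. Then
$$Z=b+\xi v+AU. \tag{1}$$
The record determines $b,v,A$. The variables $\xi$ and $U$ are not recorded.

### 3.2 Dimension Reduction

Contraction alone would need $\theta$ of order $k^{-1/2}$, which costs logarithmic factors in $k$. We avoid them by reducing the dimension after each constant amount of contraction.

**Recursion.** Let $k_0=\lceil\delta^{-2}\rceil$. The procedure $\mathsf{Reduce}(a)$ works in dimension $k=8^ik_0$. If $i=0$, it records nothing. Otherwise:

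1. Run $\mathsf{Contract}(a/2,1/16)$ to obtain (1).
2. Let $k'=k/8$. Draw $V\sim\gamma_{k'}$ and a standard Gaussian matrix $G\in\mathbb R^{k\times k'}$. With $u=V/\|V\|$, record
$$\Gamma=Uu^\top+G(I-uu^\top),\qquad\text{so that } U=\Gamma u .$$
3. Run $\mathsf{Reduce}(a/2)$ on $V$. Answer its call at $z$ by one call at $b+\xi'v+A\Gamma z/\|z\|$, with a fresh $\xi'\sim\gamma_1$.

Throughout, $z/\|z\|$ is given an arbitrary unit value at $z=0$.

**Needle.** The procedure $\mathsf{Needle}$ first runs $\mathsf{Contract}(\delta^2,\delta^3)$ to obtain (1). If $k\le k_0$, it stops. Otherwise it pads $U$ with fresh normal coordinates to the least dimension $8^ik_0\ge k$, and runs $\mathsf{Reduce}(\delta^2)$ on the result. A call at $z$ is answered by one call at $b+\xi'v+Az$, with $\xi'$ fresh and the padding ignored. The procedure returns the whole record and the coordinate $\xi$ from its first contraction.

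## 4 Making the Attack Preserve an Unknown Law, Exactly

**Class Selection.** The procedure $\mathsf{Exchange}(r)$ receives $Z\sim\gamma_k$ and label access to $F:\mathbb R^k\to\mathcal C$. Put $\Lambda=\log(k/\delta)$, $h=\delta^2/(200\Lambda)$ and $J=\lceil4\Lambda/h\rceil$.

It repeats steps 2 and 3 of Section 3.1 with $w=0$ and $\Pi=I$, so that $Z=b_j+(1-h)^{j/2}U_j$. At each time $j=0,\dots,J$, it queries $F$ at $\lceil1/h\rceil$ fresh samples from $\mathcal N(b_j,(1-h)^jI)$. As soon as some class $c$ receives at least half of these labels, it *selects* $c$ and stops the repetition. It then runs $\mathsf{Needle}$ on $U_j$, for the function $z\mapsto\mathbb I[F(b_j+(1-h)^{j/2}z)=c]$.

**Matching.** Let $T$ be the whole record and $L=\lceil\delta^{-3}\rceil$. Place $Z$ at a uniformly random position in a list of length $L$. Fill the other positions with independent samples from the law of $Z$ given $T$. If a class was selected, each entry carries its coordinate $\xi$, sampled jointly with it. Query all $L$ labels and form a graph:

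- If $c$ was selected, join two entries when exactly one has label $c$ and their coordinates differ by at most $r-2\delta$.
- If no class was selected, join two entries when their labels differ.

Compute a maximum matching by a fixed rule. Return the partner $Z'$ of $Z$, or $Z'=Z$ if it has none.

**LPA.** The attack has parameters $\epsilon,D>0$ and $\delta$. Set
$$D_\epsilon=1+\frac{D}{(1+\epsilon)^2},\qquad N=\lceil100\,\delta^{-3}D_\epsilon\rceil,\qquad \kappa=\delta(1+\epsilon),\qquad r=\frac{\epsilon}{1+\kappa}.$$
Let the rows of $H\in\mathbb R^{N\times(N+1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Let $s$ be the first column of $H$, so $\|s\|^2=N/(N+1)$.

Given a source $x$, form $\mathbf X\in\mathbb R^{d\times(N+1)}$ with $x$ as its first column and the pool as the others. Let $\bar x$ be the mean of its columns.

1. Draw a Haar matrix $O\in\mathrm O(N)$ and an independent chi variable $\chi$ with $N$ degrees of freedom. Set
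$$B=\mathbf XH^\top O^\top,\qquad Z=\chi\,\frac{Os}{\|s\|},\qquad \Psi(z)=\bar x+\|s\|\,\frac{Bz}{\|z\|}.$$
Then $\mathbf X=\bar x\mathbf 1^\top+BOH$ and $x=\Psi(Z)$.
2. Run $\mathsf{Exchange}(r)$ on $Z$ with the classifier $f\circ\Psi$. If $\|\Psi(Z')-\Psi(Z)\|>\epsilon$, reset $Z'=Z$.
3. Draw $O'$ from Haar measure conditioned on $O's/\|s\|=Z'/\|Z'\|$, and form $\mathbf X'=\bar x\mathbf 1^\top+BO'H$. Output its first column $y=\Psi(Z')$. **Keep the other columns as the new pool.**

The last step leaves a clean pool that is independent of the output, so the pool is never used up.

## 5 Theoretical Analysis

All proofs are in Appendix C. We begin with undetectability.

**Theorem 1.** *For every Gaussian $\mathbb P$ and every classifier $f$, the outputs $y_1,y_2,\dots$ of LPA are i.i.d. from $\mathbb P$ and satisfy $\|y_t-x_t\|\le\epsilon$. Hence, for all $n$ and $m$, every test rejects the attacked window with exactly its false-alarm probability.*

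The attack is nevertheless effective.

**Theorem 2.** *Let $\mathbb P=\mathcal N(\mu,\Sigma)$ with $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le D$, and let $f$ be $p$-balanced. LPA, which is not given $\mu$, $\Sigma$ or $p$, satisfies*
$$\Pr\big(f(y_t)\ne f(x_t)\big)\ \ge\ S(p,\epsilon)-C\delta\qquad\text{for every } t .$$
*It uses a pool of $\lceil100\delta^{-3}D_\epsilon\rceil$ CEs and at most $C\delta^{-8}D_\epsilon$ label queries per source.*

The next three results allow attacks that perturb the whole window jointly. First, the rate cannot be raised.

**Theorem 3.** *Let $\mathbb P=\gamma_d$, $p\in[1/2,1)$ and $f(x)=\mathbb I[\langle e_1,x\rangle\le\Phi^{-1}(p)]$. Reject when the frequency of label $1$ in $X$ exceeds its frequency in $Y$ by more than $\delta/4$. Put $\omega=\exp(-\delta^2\min(n,m)/32)$. The false-alarm probability is at most $2\omega$. For any attack with budget $\epsilon$, even a white-box one, the probability of flipping at least a fraction $S(p,\epsilon)+\delta$ of the window without being rejected is at most $3\omega$.*

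The queries are needed even when there is no detector.

**Theorem 4.** *For every $\beta\ge4$ there are $C_\beta,d_\beta$ with the following property. Let $\mathbb P=\gamma_d$, $d\ge d_\beta$, $m\le d^\beta$ and $\epsilon\le d^{1/2-1/\beta}$. For any label-only attack that knows $\mathbb P$ and makes at most $qm$ queries in total, some $1/2$-balanced binary classifier has expected flip fraction at most*
$$C_\beta\big(\epsilon^2(q+1)/d\big)^{1/4}+1/d .$$

The pool is needed even when the classifier is known.

**Theorem 5.** *Let $d\ge2$, $n\ge d-1$ and $f(x)=\mathbb I[\langle e_1,x\rangle>0]$. Reject when some $y_j$ lies outside the linear span of $X$. Consider any attack whose only information about $\mathbb P$ is its $N$ pooled CEs and its $m$ sources. There is a Gaussian $\mathbb P$ with $\|\Sigma\|\le1$ for which $f$ is $1/2$-balanced, the test has no false alarms, and*
$$E\big[\text{flip fraction}\cdot\mathbb I[\text{not rejected}]\big]\le3\big(\epsilon^2(N+m)/d\big)^{1/3}+2/d .$$

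Theorem 4 forces $q=\Omega(d/\epsilon^2)$ for a constant flip rate. Theorem 5 with $m=1$ forces $N+1=\Omega(d/\epsilon^2)$ for an online undetectable attack that, like LPA, succeeds from its first input. For fixed $\delta$ and $1\le\epsilon\le d^{1/2-1/\beta}$, both bounds match Theorem 2 with $D=d$.

The attack also covers the Lipschitz case of the generative model in [7], in any norm.

**Corollary 6.** *Let $\mathbb P$ be the law of $g(z)$ for $z\sim\gamma_k$, where $g$ is $1$-Lipschitz from $\ell_2$ to some norm, such as $\ell_\infty$. Suppose the attacker can evaluate $g$ and sample $z$ given $g(z)$. Then the conclusions of Theorems 1 and 2 hold for $p$-balanced $f$, with the budget measured in that norm, with $D=k$, and with no clean pool.*

**Remark 1.** These results do not contradict the theorems of [4], because under LPA both VD and PCD are zero. They show that the hypotheses of those theorems cannot be weakened to "a constant fraction of the window is adversarial", whatever features, kernels or aggregation are used.

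For $p=1/2$, the halfspace in Theorem 3 has exactly mass $S(1/2,\epsilon)$ within distance $\epsilon$ of its boundary. On $\gamma_d$, the best balanced classifier with the best detector therefore concedes the same flip rate as the best balanced classifier alone.

## 6 Conclusion

On standard Gaussian data with $p$-balanced classifiers, $S(p,\epsilon)$ is the exact limit of window-level detection. An attacker approaches it with linear resources in the dimension, using labels only and without knowing the clean law. Guarantees for SAD against all effective attacks must therefore restrict the data, the attacker's resources, or its unmonitored access to the classifier.

## Appendix A. More Discussion of Scope and Limitations

**Scope.** As in [4, 7], success is judged relative to the source. If $f$ has clean error $e$, then $f(y_t)$ differs from the true label of $x_t$ with probability at least the flip rate minus $e$.

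Some assumption on the data is necessary. If the true classes are more than $\epsilon$ apart, a law-preserving attack keeps the true label and so flips with probability at most $2e$. We make no claim about natural images.

**Limitations.** Exactness assumes ideal real arithmetic and Gaussian sampling. The powers of $1/\delta$ are not optimized. The rate $S$ is a worst case over $p$-balanced classifiers, and a particular classifier may concede more. Defenses that log the attacker's preparatory queries are outside the model.

## Appendix B. Related Works

**Undetectable Perturbations.** Perturbations of a known Gaussian that preserve its law, or otherwise escape every test, are studied in [8, 11]. The counting test in Theorem 3 follows the coin-testing argument of [8]. Transport and matching dualities for adversarial testing and classification appear in [12, 13].

For two balanced classes, $2\Phi(\epsilon)-1$ is the existential bound of [7]. Theorems 1 and 2 reach it algorithmically, with the clean output law, for any number of classes of mass at most $1/2$.

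**Computational Concentration.** The closest algorithms are those of [9, 10], which assume access to the underlying distribution and run in polynomial time. LPA preserves an unknown law, attains the sharp rate at each fixed budget, and has a query count of optimal order. Bounding attacks by the information in their label transcripts is standard; see [14]. Theorem 4 applies this idea to a whole window.

**Localization.** Needle decompositions are classical [15], and stochastic localization is due to Eldan [16]. We use its noisy-observation form [19]. Withholding directions so that a chosen quantity stays fixed appears in [17, 18], and Klartag [17] obtains low-dimensional Gaussian components in this way. Our addition is a version driven by linearly many oracle calls, whose conditional law remains exactly samplable.

Exchangeable copies [20] and rotations of a Gaussian sample [21] are established ways to calibrate exact tests. Here they serve the attacker.

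## Appendix C. Proofs of Theoretical Analysis

We use the following facts.

- **(F1)** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$ [22].
- **(F2)** For a standard Gaussian matrix $G$ with $N$ columns, $E\|\Sigma^{1/2}G\|\le\sqrt{N\|\Sigma\|}+\sqrt{\operatorname{tr}\Sigma}$ [23].
- **(F3)** For $Z\sim\gamma_k$, we have $E(\|Z\|-\sqrt k)^2\le E(\|Z\|^2-k)^2/k=2$.
- **(F4)** If Borel sets $A_0,A_1\subset\mathbb R$ are at distance at least $\tau>0$, then $\gamma_1(A_1)\le1-\Phi(\Phi^{-1}(\gamma_1(A_0))+\tau)$. This is Gaussian isoperimetry [22].
- **(F5)** With $t=\Phi^{-1}(p)\ge0$, we have $\partial_pS=2\varphi(t+\epsilon)/\varphi(t)-2\in[-2,0]$ and $0\le\partial_\epsilon S\le2\varphi(\epsilon)\le1$.

**Lemma 7.** *Let $\zeta\sim\gamma_k$, and let $\zeta'$ be a conditionally independent copy given $T$. Suppose that $(\zeta,\zeta')$ is a mixture of standard Gaussian pairs with cross-covariance $\rho I$, where $\rho\in[-1,1]$ is random. For bounded $F$, put $c_F=E[F(\zeta)\zeta]$. Then $\|c_F\|^2\le\operatorname{Var}F(\zeta)$ and*
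$$\operatorname{Var}\big(E[F(\zeta)\mid T]\big)\le E[\rho]\,\|c_F\|^2+E[\rho^2]\operatorname{Var}F(\zeta).$$

*Proof.* Let $w_j$ be the squared norm of the degree-$j$ Hermite component of $F$. Then $w_1=\|c_F\|^2$ and $\sum_{j\ge1}w_j=\operatorname{Var}F(\zeta)$. The left side equals $\operatorname{Cov}(F(\zeta),F(\zeta'))=\sum_{j\ge1}E[\rho^j]w_j$. Finally, $|\rho|^j\le\rho^2$ for $j\ge2$. ∎

The conditional means of $F(Z)$ along a growing record form a martingale. The drifts of successive stages therefore add.

### C.1 Guarantees for the Localizers

**Lemma 8.** *$\mathsf{Contract}(a,\theta)$ has drift at most $a$ and makes at most $1000\,ka^{-2}\log^3(1/\theta)$ calls. In (1), $\|v\|\le1$ and $\|A\|\le\theta$, and $(\xi,U)\sim\gamma_{k+1}$ given the record.*

*Proof.* Suppose $U_j\sim\gamma_k$ given the record. Step 1 does not change this. On $w^\perp$, the pair $(W,\Pi U_{j+1})$ is an orthogonal transformation of $(\Pi U_j,\Pi G)$. The $w$-coordinate of $U_j$ is unchanged. Hence $U_{j+1}\sim\gamma_k$ given the extended record. Direct substitution gives $U_j=\sqrt h\,W+M_jU_{j+1}$, so the representation of $Z$ is maintained. The law of $(\xi,U)$ follows.

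Each $M_j$ has singular values $1,\sqrt{1-h},\dots,\sqrt{1-h}$, so $\|v\|=\|A_J\|\le1$. The product $s_1s_2$ of the two largest singular values is submultiplicative, since it is the operator norm on the second exterior power. Thus
$$\|A\|^2=s_2(A_J)^2\le s_1(A_J)s_2(A_J)\le(1-h)^{J/2}\le\theta^2 .$$

For the drift, condition on the record before step $j$. Let $F_j(z)=F(b_j+A_jz)$ and $c=c_{F_j}$. The estimate $\hat c$ is unbiased, and each summand has second moment at most $k$. Since $\Pi\hat c=0$,
$$E\|\Pi c\|^2\le E\|c-\hat c\|^2\le h .$$
Given the calls, apply Lemma 7 in $w^\perp$ to the average of $F_j$ over the $w$-coordinate. Its first Hermite coefficient is $\Pi c$. Two conditionally independent copies of $\Pi U_j$ given $W$ have correlation $h$. The step therefore has drift at most $hE\|\Pi c\|^2+h^2\le2h^2$.

As $J\le5\Lambda/h$, the total drift is at most $10\Lambda h=a$. The number of calls is at most $(5\Lambda/h)(2k/h)=1000k\Lambda^3/a^2$. ∎

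**Lemma 9.** *In dimension $k=8^ik_0$, $\mathsf{Reduce}(a)$ is a localizer with spread at most $k_0$ and drift at most $a+\sum_{j=0}^{i-1}(8^jk_0)^{-1}$. It makes at most $C_1k/a^2$ calls, where $C_1=8000\log^316$.*

*Proof.* We use induction on $i$, simultaneously for all $a$ and all oracles. The case $i=0$ is immediate.

Condition on the record of the contraction. Given $(V,\xi)$, the matrix $\Gamma$ is standard Gaussian. Hence $\xi,\Gamma,V$ are independent. The recursive run thus receives a standard Gaussian input and a valid oracle, and it does not use $\xi$. To sample $Z$ given the whole record, sample $V$ recursively, draw a fresh $\xi$, and form $b+\xi v+A\Gamma V/\|V\|$.

*Drift.* Two conditionally independent copies of $U$ given $\Gamma$ are $\Gamma u$ and $\Gamma u'$, with $u,u'$ independent uniform unit vectors in $\mathbb R^{k'}$. Their correlation $\rho=\langle u,u'\rangle$ has $E\rho=0$ and $E\rho^2=1/k'$. Apply Lemma 7 to $z\mapsto E_\xi F(b+\xi v+Az)$. Recording $\Gamma$ adds drift at most $1/k'=(8^{i-1}k_0)^{-1}$. Adding the drifts of the contraction and the recursion gives the claim.

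*Spread.* Let $T$ be the whole record and $\hat V=E[V\mid T]$. The vector $\hat Z=b+A\Gamma\hat V/\sqrt{k'}$ is determined by $T$, and
$$Z-\hat Z=\xi v+\frac{A\Gamma}{\sqrt{k'}}\Big[(\sqrt{k'}\,u-V)+(V-\hat V)\Big].$$
Given the record up to $\Gamma$, the bracket has $L^2$ norm at most $\sqrt2+\sqrt{k_0}$, by (F3) and induction. By (F1) and (F2),
$$E\|\Gamma\|^2\le(\sqrt8+1)^2k'+1\le16k' .$$
Since $\|A\|\le1/16$ and $k_0\ge4$,
$$\big(E\|Z-\hat Z\|^2\big)^{1/2}\le1+\tfrac14\big(\sqrt2+\sqrt{k_0}\big)\le\sqrt{k_0}.$$
The conditional mean $E[Z\mid T]$ does at least as well as $\hat Z$.

*Calls.* The contraction and the recursion each make at most $C_1k/(2a^2)$ calls. ∎

**Lemma 10.** *$\mathsf{Needle}$ has drift at most $4\delta^2$ and makes at most $Ck\delta^{-5}$ calls. Given its record $T$, we have $\xi\sim\gamma_1$, and the pair $(Z,\xi)$ can be sampled. Moreover,*
$$Z=b'+\xi v+R,\qquad \|v\|\le1,\qquad E\|R\|^2\le2\delta^4,$$
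*where $b'$ and $v$ are determined by $T$.*

*Proof.* The second stage does not use $\xi$. Hence, given $T$, the variable $\xi$ remains standard normal and independent of $U$. Take $b'=b+AE[U\mid T]$ and $R=A(U-E[U\mid T])$. Lemmas 8 and 9 give $E\|R\|^2\le\delta^6k_0\le2\delta^4$; this also holds when $k\le k_0$.

The drift is at most $\delta^2+\delta^2+8/(7k_0)\le4\delta^2$. Padding multiplies the dimension by less than $8$. The bound on calls follows from $\log^3(1/\delta)\le C/\delta$. ∎

### C.2 Guarantees for the Exchange

**Lemma 11.** *Let $(\xi_i,l_i)$, $i\le L=\lceil\delta^{-3}\rceil$, be i.i.d. with $\xi_i\sim\gamma_1$ and $l_i\in\{0,1\}$. Suppose both labels have probability at most $p$, and let $r>4\delta$. Join $i$ and $j$ if $l_i\ne l_j$ and $|\xi_i-\xi_j|\le r-2\delta$. A maximum matching covers an expected fraction at least $S(p,r)-C\delta$ of the vertices.*

*Proof.* We may assume $p<1$. Divide $\mathbb R$ into the cells $[j\delta,(j+1)\delta)$. Let $\Delta$ be the $\ell_1$ distance between the empirical and true laws of the pair (cell, label). Bounding each term by its standard deviation,
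$$E\Delta\le\frac{4}{\sqrt L}\sum_{j\ge0}\sqrt{\delta\,\varphi(j\delta)}\le\frac{C}{\sqrt{\delta L}}\le C\delta .$$

Let $\mathcal I$ be a largest independent set. Let $A_l$ be the union of the cells that contain a point of $\mathcal I$ with label $l$. Let $a_l\le p$ be the mass of $A_l\times\{l\}$ under the true law. Then $|\mathcal I|/L\le a_0+a_1+\Delta$, and $A_0,A_1$ are at distance at least $\tau=r-4\delta$.

The function $\psi(t)=\Phi(t)+1-\Phi(t+\tau)$ is nondecreasing for $t\ge-\tau/2$. Assume without loss of generality that $a_0\ge a_1$, and put $t=\Phi^{-1}(a_0)\le\Phi^{-1}(p)$.

- If $t\ge-\tau/2$, then (F4) and $a_l\le\gamma_1(A_l)$ give $a_0+a_1\le\psi(t)$.
- If $t<-\tau/2$, then $a_0+a_1\le2\Phi(-\tau/2)=\psi(-\tau/2)$.

In both cases,
$$a_0+a_1\le\psi(\Phi^{-1}(p))=1-S(p,\tau)/2 .$$
The graph is bipartite, so by König's theorem a maximum matching has $L-|\mathcal I|$ edges. It covers a fraction at least $S(p,\tau)-2\Delta$. Now apply (F5). ∎

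**Lemma 12.** *For every $F$, $\mathsf{Exchange}(r)$ makes at most $Ck\delta^{-5}$ queries, and $(Z,Z')$ has the same law as $(Z',Z)$. If $F$ is $p$-balanced under $\gamma_k$, then*
$$\Pr\big(F(Z')\ne F(Z),\ \|Z'-Z\|\le r\big)\ge S(p,r)-C\delta .$$

*Proof.* **Symmetry.** Given $T$, the entries of the list are i.i.d. and independent of the position $i$ of $Z$. The matching defines an involution $\sigma$ that depends only on $T$ and the list. Given these, $(i,\sigma(i))$ and $(\sigma(i),i)$ have the same law. So the original entry and its partner are exchangeable given $T$. Also, the probability that $Z$ is matched equals the expected fraction of covered vertices.

**Queries.** Class selection uses at most $C\Lambda^3\delta^{-4}\le Ck\delta^{-5}$ queries. The rest are bounded by Lemma 10 and by $L$.

For the last claim we may assume $r>4\delta$, since $S(p,r)\le r$.

**Accuracy of Class Selection.** Let $\pi_j$ be the vector of conditional class masses at time $j$, and let $\hat\pi_j$ be its empirical estimate from $M=\lceil1/h\rceil$ samples. The following bounds hold conditionally on the past.

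The error $\|\hat\pi_j-\pi_j\|$ has mean at most $\sqrt h\le\delta/2$ and bounded differences $\sqrt2/M$. By McDiarmid's inequality, it exceeds $\delta$ with probability at most $e^{-\delta^2/(4h)}$.

Summing Lemma 7 over the class indicators gives $E\|\pi_{j+1}-\pi_j\|\le\sqrt{2h}\le\delta/2$. Given $W$, we have $U_j\sim\mathcal N(\sqrt h\,W,(1-h)I)$. By Pinsker's inequality, $\pi_{j+1}$ is therefore a $\sqrt{2h}$-Lipschitz function of $W$, even into $\ell_1$. By (F1), the jump $\|\pi_{j+1}-\pi_j\|$ exceeds $\delta$ with probability at most $e^{-\delta^2/(16h)}$.

We have $2J+1\le2200(k/\delta)^4$ and $k/\delta\ge4$. So all errors and jumps are at most $\delta$, except with probability at most
$$(2J+1)(\delta/k)^{12.5}\le\delta .$$
For fixed $F$, this good event is determined by the record at the end of class selection. Condition on such a record.

**A Class Is Selected.** Suppose $c$ is selected at time $j$. Its mass is at least $1/2-\delta$. If $j=0$, its mass is at most $p$. If $j\ge1$, its mass was below $1/2+\delta$ at time $j-1$, so it is now at most $1/2+2\delta$. Thus both $c$ and its complement have mass at most $p+2\delta$.

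By Lemma 10, $\mathsf{Needle}$ changes this mass by at most $2\delta$ in expected absolute value. Lemma 11, applied given $T$, and (F5) show that $Z$ is matched with probability at least $S(p,r)-C\delta$. For a matched pair,
$$\|Z-Z'\|\le r-2\delta+\|R\|+\|R'\| ,$$
where $R,R'$ are the residuals of the two entries in Lemma 10. By symmetry they have the same law. Each has norm above $\delta$ with probability at most $2\delta^2$.

**No Class Is Selected.** All class masses given $T$ are then at most $1/2+\delta$. The graph is complete multipartite. If its largest part has size $L_{\max}$, a maximum matching covers $\min\{2\lfloor L/2\rfloor,\,2(L-L_{\max})\}$ vertices. Since
$$E[L_{\max}/L]\le1/2+\delta+L^{-1/2},$$
the point $Z$ is matched with probability at least $1-C\delta$. Also $E\|Z-b_J\|^2=k(1-h)^J\le\delta^4$, and the same holds for $Z'$. Hence $\|Z-Z'\|\le2\delta<r$, except with probability at most $2\delta^2$.

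In both cases matched entries have different labels, which proves the claim. ∎

### C.3 Detailed Proof of Theorem 1

Suppose the columns of $\mathbf X$ are i.i.d. from $\mathcal N(\mu,\Sigma)$. Then $\mathbf XH^\top$ has i.i.d. $\mathcal N(0,\Sigma)$ columns and is independent of $\bar x$. Its law is invariant under right multiplication by orthogonal matrices. Hence $(\bar x,B)$ is independent of $(O,\chi)$, and $Z\sim\gamma_N$ given $(\bar x,B)$.

By Lemma 12, the pair $(Z,Z')$ is exchangeable given $(\bar x,B)$. The reset occurs on a symmetric event, so the pair remains exchangeable after it. The reset also enforces the budget.

It follows that $Z'\sim\gamma_N$ given $(\bar x,B)$. So $O'$ is Haar distributed and independent of $(\bar x,B)$. Consequently $\mathbf X'$ has the same law as $\mathbf X$.

Now suppose that $y_1,\dots,y_{t-1}$ and the current pool are jointly i.i.d. from $\mathbb P$ and independent of all later sources. Round $t$ applies to the pool and $x_t$ a Markov kernel that preserves $\mathbb P^{N+1}$, using fresh randomness. The same property therefore holds after round $t$, and the theorem follows by induction. ∎

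### C.4 Detailed Proof of Theorem 2

By the preceding induction, it suffices to study one round with a clean pool. The query bound is Lemma 12 with $k=N$.

**Class Masses.** In distribution, $\bar x=\mu+\Sigma^{1/2}g/\sqrt{N+1}$ and $B=\Sigma^{1/2}G$, with $g,G$ independent and standard Gaussian. Writing $u=Z/\|Z\|$, we have
$$\Psi(Z)=\mu+\Sigma^{1/2}\zeta,\qquad \zeta=\frac{g+\sqrt N\,Gu}{\sqrt{N+1}} .$$
Two conditionally independent copies of $\zeta$ given $(g,G)$ have correlation
$$\rho=\frac{1+N\langle u,u'\rangle}{N+1},\qquad E\rho=E\rho^2=\frac1{N+1}.$$
Apply Lemma 7 to each class indicator and sum. The vectors of class masses of $f\circ\Psi$ under $\gamma_N$ and of $f$ under $\mathbb P$ have mean squared distance at most $2/(N+1)\le\delta^2$.

So $f\circ\Psi$ is $p'$-balanced for a random $p'\in[p,1]$ with $E(p'-p)\le\delta$. By Lemma 12 and (F5), before the reset,
$$\Pr\big(f(\Psi(Z'))\ne f(\Psi(Z)),\ \|Z'-Z\|\le r\big)\ge S(p,r)-C\delta. \tag{2}$$

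**Distances.** For nonzero $z,z'$,
$$\|z-z'\|^2=(\|z\|-\|z'\|)^2+\|z\|\,\|z'\|\,\Big\|\frac{z}{\|z\|}-\frac{z'}{\|z'\|}\Big\|^2 .$$
By (F1)–(F3) and Chebyshev's inequality, the following hold except with probability at most $5\delta$:
$$\|B\|\le\sqrt N+\sqrt D+\delta^{-1/2},\qquad \min(\|Z\|,\|Z'\|)\ge\sqrt N-\delta^{-1/2}.$$
The choice of $N$ gives $\sqrt{D/N}\le\kappa/10$ and $(\delta N)^{-1/2}\le\delta/10\le\kappa/10$. On this event,
$$\|\Psi(Z)-\Psi(Z')\|\le\frac{1+\kappa/5}{1-\delta/10}\,\|Z-Z'\|\le(1+\kappa)\|Z-Z'\| .$$
As $(1+\kappa)r=\epsilon$, the reset removes at most $5\delta$ from the probability in (2).

**Budget.** By (F5), $S(p,\epsilon)-S(p,r)\le2(\Phi(\epsilon)-\Phi(r))$.

- If $\kappa\le1$, then $\epsilon\le2r$, and $\Phi(\epsilon)-\Phi(r)\le\kappa r\varphi(r)\le\delta(1+2r)r\varphi(r)\le C\delta$.
- If $\kappa>1$, then $\epsilon>1$ and $r\ge\epsilon/(2\kappa)\ge1/(4\delta)$, so $1-\Phi(r)\le1/r\le4\delta$.

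Together with (2), this proves the theorem. ∎

### C.5 Detailed Proof of Theorem 3

By Hoeffding's inequality, each one-sided deviation of $\delta/8$ in a clean frequency has probability at most $\omega$. A false alarm requires one of two such deviations.

A source can flip from label $0$ to label $1$ only if it lies in the slab
$$\Phi^{-1}(p)<\langle e_1,x\rangle\le\Phi^{-1}(p)+\epsilon .$$
This slab has mass $S/2$, where $S=S(p,\epsilon)$. Except with probability at most $3\omega$:

- label $1$ has frequency at least $p-\delta/8$ in $X$;
- label $1$ has frequency at most $p+\delta/8$ among the sources;
- at most a fraction $S/2+\delta/8$ of the sources lies in the slab.

The net gain of label $1$ is twice the number of flips from $0$ to $1$, minus the total number of flips. If the flip fraction is at least $S+\delta$, the frequency of label $1$ in $Y$ is therefore at most
$$p+\delta/8+2(S/2+\delta/8)-(S+\delta)=p-5\delta/8 .$$
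The gap between the two frequencies is then at least $\delta/2$, and the test rejects. ∎

### C.6 Detailed Proof of Theorem 4

Fix an odd integer $\ell\ge\beta^2+3$. Let $\phi(x)=(x/\|x\|)^{\otimes\ell}$ and $g(x)=\langle W,\phi(x)\rangle$, where $W$ is a standard Gaussian tensor. Put $f=\mathbb I[g>0]$. Almost surely, $g$ has the sign of a nonzero odd polynomial, so both classes have mass $1/2$.

For $d\ge d_\beta$, with probability at least $1-1/d$, every source has norm at least $\sqrt d/2$ and every two sources have absolute cosine at most $d^{-1/4}$. This follows from (F1), the spherical tail bound $2e^{-dt^2/2}$, and a union bound. Fix such sources and the attacker's coins.

**Perturbations of Different Sources Are Nearly Orthogonal.** Take any outputs within the budget, and let $\Delta_i=\phi(y_i)-\phi(x_i)$. For $t\in[0,1]$, let $u_i(t)$ be the normalization of $x_i+t(y_i-x_i)$.

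For large $d$, this segment stays at distance at least $\sqrt d/4$ from the origin. Hence $\|u_i'(t)\|\le\lambda:=4\epsilon/\sqrt d$. With $\rho=\langle u_i(t),u_j(t')\rangle$, differentiation gives
$$|\partial_t\partial_{t'}\rho^\ell|\le\ell|\rho|^{\ell-1}\lambda^2+\ell(\ell-1)|\rho|^{\ell-2}\lambda^2\le\ell^2\lambda^2|\rho|^{\ell-2}.$$
The integral of $\partial_t\partial_{t'}\rho^\ell$ over $[0,1]^2$ is $\langle\Delta_i,\Delta_j\rangle$. For $i\ne j$, we have $|\rho|\le d^{-1/4}+2\lambda\le9d^{-1/\beta}$. So for all signs $\sigma_i$ and large $d$,
$$\Big\|\sum_i\sigma_i\Delta_i\Big\|^2\le\ell^2\lambda^2\big(m+m^2(9d^{-1/\beta})^{\ell-2}\big)\le2\ell^2\lambda^2m .$$

**Counting Transcripts.** As $W$ varies, the attack has at most $2^{qm}$ possible output windows. Hence $\sum_i|g(y_i)-g(x_i)|$ is bounded by the maximum of at most $2^{(q+1)m}$ fixed centered Gaussian variables $\langle W,\sum_i\sigma_i\Delta_i\rangle$. The Gaussian maximal inequality gives
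$$E\,\frac1m\sum_i|g(y_i)-g(x_i)|\le2\ell\lambda\sqrt{q+1}.$$

A flip requires $|g(x_i)|\le|g(y_i)-g(x_i)|$, and $g(x_i)\sim\gamma_1$. For any $\tau>0$, the expected flip fraction is therefore at most $\tau+2\ell\lambda\sqrt{q+1}/\tau$. Optimize $\tau$ and average over the sources and coins. This proves the bound on average over $W$, and hence for some $W$. ∎

### C.7 Detailed Proof of Theorem 5

Draw a uniform unit vector $w$ and let $\mathbb P=\mathcal N(0,I-ww^\top)$. Almost surely, $f$ is $1/2$-balanced and $X$ spans $w^\perp$. So the test has no false alarms.

Let $\mathcal V$ be the span of the attacker's $N+m$ examples. By rotation invariance, $\mathcal V$ is a uniform subspace of dimension $\min(N+m,d-1)$. Given those examples and the attacker's coins, $w$ is uniform on the unit sphere of $\mathcal V^\perp$. An output outside $\mathcal V$ is therefore almost surely outside $w^\perp$, and is rejected.

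Thus, if the window is not rejected, a flip of $x_j$ requires
$$|\langle e_1,x_j\rangle|\le\epsilon\|\Pi_{\mathcal V}e_1\|,\qquad\text{where } E\|\Pi_{\mathcal V}e_1\|^2\le\frac{N+m}{d}.$$
Given $w$, the variable $\langle e_1,x_j\rangle$ is centered normal with variance $1-w_1^2$. Moreover, $\Pr(w_1^2>1/2)\le2/d$. For any $\tau>0$, the displayed event thus has probability at most
$$2\tau+\frac2d+\frac{\epsilon^2(N+m)}{d\tau^2}.$$
Take $\tau=(\epsilon^2(N+m)/d)^{1/3}$, average over $j$, and fix a $w$ for which the bound holds. ∎

### C.8 Detailed Proof of Corollary 6

Sample a latent code for each source from its conditional law. These codes are i.i.d. from $\gamma_k$. Run LPA on them with the classifier $f\circ g$ and a pool drawn directly from $\gamma_k$. Submit the images of its outputs under $g$. Theorem 1 gives the output law, Theorem 2 gives the flip rate and the query bound, and the Lipschitz property of $g$ gives the budget. ∎
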